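# Limits of reduced models for the period of synchronized inhibitory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a model with few parameters can reproduce the period of a synchronized inhibitory network as a function of synaptic strength. The neurons are one-variable Type I cells with an arbitrary $C^1$ membrane nonlinearity. Inhibition rises instantly and decays exponentially, and the drive and decay time are fixed. Fitted parameters must depend continuously on the neuron. For strengths that do not push the voltage below reset, the least worst-case error of an $n$-parameter model, in units of the decay time, lies between constant multiples of $n^{-3/2}e^{-\pi\sqrt{2n}}$ and $e^{-\pi\sqrt{2n}}$ for large $n$. If this range of strengths is enlarged by any fixed factor, no finite number of parameters suffices. We also show that the exact period curve determines the nonlinearity between reset and threshold. This remains true for continuous nonlinearities under a one-sided Hölder condition, whose constant we show to be sharp. The main tool is a change of variables that turns the self-inhibited neuron into the Loewner equation.

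**Keywords:** inhibition, integrate-and-fire models, model reduction, Loewner equation

## 1. Introduction

The frequency of rhythms generated by interneurons depends on the strength and time course of their mutual inhibition (Whittington et al., 1995; Wang and Buzsáki, 1996; White et al., 1998). Chow et al. (1998) analyzed this dependence by replacing a synchronized network with one self-inhibited leaky integrate-and-fire cell. With four fitted constants, their period formula closely matched two conductance-based models with different spike shapes. They concluded that the reduction of Type I neurons to integrate-and-fire form, known for weak coupling (Hoppensteadt and Izhikevich, 1997; see also Ermentrout, 1996), can persist at finite coupling.

This paper asks how far such a fit can be improved. We use the class of all one-variable Type I neurons, and consider the period as a function of synaptic strength at fixed drive and decay time.

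First suppose that the inhibition is never strong enough to push the voltage below reset. If the fitted parameters depend continuously on the neuron, then a worst-case error of $\varepsilon$ decay times requires
$$\left(\frac1{2\pi^2}+o(1)\right)\ln^2\frac1\varepsilon$$
parameters, and this many are enough. The bound is uniform in the drive, the decay time and the shape of the $C^1$ nonlinearity. If the range of strengths is enlarged by any fixed factor, and the membrane is unrestricted below reset, every such model fails by an arbitrarily large factor on some neuron.

We then consider exact fits. Two different Lipschitz membranes never have the same period curve. In particular, among one-variable neurons in the normal form of Sec. 2, the leaky formula is exact only for the leaky neuron. Uniqueness survives square-root cusps in the nonlinearity below an explicit size, and we give an example in which it fails at exactly that size.

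The closest general bounds that we know are those for "sloppy" models (Transtrum et al., 2011; Quinn et al., 2019). They assume uniform smoothness or a fixed domain of analyticity for the predicted curves. We make no such assumption on the period curves, and we prove a matching lower bound. Root-exponential rates are familiar from rational approximation and from sampling in Hardy spaces (Newman, 1964; Ganelius, 1976; Tanaka et al., 2018), and we use techniques from that work. Membrane nonlinearities have been measured from voltage traces (Badel et al., 2008), whereas our uniqueness result uses only periods. The map we study is a case of the adaptation map of Touboul and Brette (2009). We have not found its identification with a Loewner map in the literature.

## 2. Neuron model

A synchronous solution of a homogeneous network is a solution for one cell that inhibits itself. After a spike at $t=0$, we take this cell to obey
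$$\frac{dv}{dt}=f(v)-u,\qquad \frac{du}{dt}=-\frac u\tau,\qquad v(0)=0,\quad u(0)=g. \tag{1}$$
It fires again when $v$ reaches the threshold $L$. The positive continuous function $f$ on $[0,L]$ includes the drive, and we call it the *membrane*. Where needed, $f$ is also defined and positive for $v<0$. We write $T(g)$ for the period and
$$R(g)=ge^{-T(g)/\tau}$$
for the inhibition that remains at the next spike.

Model 2 of Chow et al. (1998) is the case $f=I-v$, $L=1$. Any equation $dv/dt=F(v)-Z(v)u$ with $F,Z>0$ takes the form (1) in the coordinate $\int dv/Z$. Between reset and threshold this covers their model 1 and every one-variable neuron with a positive phase response curve.

Equation (1) describes their fully saturating synapse. On a periodic orbit, their synapses with memory $a$ and their nonsaturating synapses give the same equation, with peak current $(1-a)g/(1-ae^{-T/\tau})$ and $g/(1-e^{-T/\tau})$ respectively. Our results apply to these synapses when strength is measured by the peak current.

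We call a strength $g\ge0$ *direct* if
$$\frac{du}{dv}=-\frac{u}{\tau(f(v)-u)},\qquad u(0)=g \tag{2}$$
has a solution on $[0,L]$ with $u<f$. The direct strengths form an interval containing $[0,\min f)$. On this interval $T=\int_0^L dv/(f-u)$, and both $T$ and $R$ are strictly increasing. If $f$ is merely continuous, we use only direct strengths.

Suppose that $f$ is locally Lipschitz and $g>0$. Then $w=dv/dt$ satisfies $dw/dt\ge-C|w|+u/\tau$, so once $w$ is nonnegative it is positive at all later times. Hence every $g<f(0)$ is direct, and the voltage also rises monotonically when $g=f(0)$. For $g>f(0)$ the voltage falls below reset, turns once, and returns to $0$ with some current $u=\varphi(g)<f(0)$. In that case
$$R(g)=R(\varphi(g)). \tag{3}$$

Multiplying $v,f,g,L$ by a common factor leaves $T$ unchanged. Measuring time in units of $\tau$ multiplies $f$ and $g$ by $\tau$. **We set $\tau=1$ in all proofs.**

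## 3. The period as a conformal map

In this section we derive a period relation that holds for every membrane. Let $\mathbb H$ be the upper half-plane. The Loewner equation with a continuous real driving function $\xi$ is
$$\frac{\partial G_s(z)}{\partial s}=\frac2{G_s(z)-\xi(s)},\qquad G_0(z)=z,\qquad 0\le s\le s_1. \tag{4}$$
Its solution maps $\mathbb H\setminus K_s$ conformally onto $\mathbb H$, where $K_s$ is a growing bounded set called the hull. We write $G=G_{s_1}$. A *slit* is a simple arc that starts on the real axis and otherwise lies in $\mathbb H$. The facts (L1)–(L4) that we need about (4) are stated in the Appendix.

**Proposition 1.** *Let $\tau=1$. The substitution*
$$s=\frac12\int_0^vf,\qquad \xi(s)=f(v)-v \tag{5}$$
*is a bijection from membranes to continuous driving functions for which $\xi(0)>0$ and the solution of (4) starting at $0$ exists on $[0,s_1]$. A strength $0\le g<f(0)$ is direct exactly when the solution starting at $g$ exists on $[0,s_1]$, and then*
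$$ge^{-T(g)}=G(g)+L,\qquad L=-G(0). \tag{6}$$

*Proof.* Put $z=u-v$, so that $z-\xi=u-f$. Equation (2) becomes
$$\frac{dz}{dv}=-\frac u{f-u}-1=\frac f{z-\xi},\qquad\text{that is,}\qquad \frac{dz}{ds}=\frac2{z-\xi}.$$
This gives (6), and the solution $u=0$ gives $G_s(0)=-v$.

Conversely, given $\xi$, we must take $v=-G_s(0)$ and $f=\xi+v$. This $f$ starts positive and never vanishes. Equation (4) gives $dv/ds=2/f$, which is (5). ∎

To describe the hull, define the one-sided Hölder constant
$$\kappa(v)=\lim_{\rho\downarrow0}\ \sup_{v-\rho\le x<x'\le v}\frac{|f(x')-f(x)|}{\sqrt{x'-x}},$$
and consider the condition
$$\tau\,\kappa(v)^2<8f(v)\qquad\text{for all }0<v\le L. \tag{7}$$
It is invariant under both rescalings of Sec. 2. Every Lipschitz membrane satisfies it, with $\kappa=0$.

**Lemma 1.** *If (7) holds, the hulls $K_s$ are the initial subarcs of a slit.*

*Proof.* By (5), the corresponding constant for $\xi$ is $\kappa\sqrt{2/f}<4$. By (L3), every $r\in(0,s_1]$ is therefore the right endpoint of an interval on which $\xi$ generates a slit.

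Call $r$ *good* if $\xi$ restricted to $[r,s_1]$ generates a slit, and count $s_1$ as good. Let $G_{r,r'}$ be the map generated on $[r,r']$. For $r<r'<s$, the hull of $[r,s]$ is the union of the hull of $[r,r']$ and the preimage under $G_{r,r'}$ of the hull of $[r',s]$. By (L2), two slits joined in this way form a slit. Thus, if $r'>0$ is good, some $r<r'$ is good.

Now let good times $r_j$ decrease to $r$, with slits $\gamma_j$. The formulas $\gamma(s)=G_{r,r_j}^{-1}(\gamma_j(s))$ for $s>r_j$ are consistent. They define a continuous injective curve in $\mathbb H$ on $(r,s_1]$. By (L1), the hull of $[r,s]$ shrinks to $\xi(r)$ as $s\downarrow r$. Hence $\gamma$ extends to a slit from $\xi(r)$ whose initial subarcs are the hulls, and $r$ is good.

The infimum of the good times is therefore good, and it must be $0$. ∎

## 4. Accuracy of reduced models

Fix $\tau$. Let $\mathcal M$ be the set of positive $C^1$ membranes on $(-\infty,1]$, with threshold $1$ and the topology of $C^1$ convergence on compact sets. An *$n$-parameter reduced model* consists of a continuous fitting rule $\Phi:\mathcal M\to\mathbb R^n$ and an arbitrary function $P$, which predicts the period as $P(\Phi(f),g)$.

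This definition follows the nonlinear widths of DeVore et al. (1989). Some restriction such as continuity is needed, since otherwise the digits of one number could encode the whole membrane. Define
$$E_n=\inf_{\Phi,P}\ \sup_{f\in\mathcal M}\ \sup_{0\le g\le f(0)}\frac{|P(\Phi(f),g)-T_f(g)|}{\tau}.$$
By rescaling, $E_n$ does not depend on $\tau$.

**Theorem 1.** *(a) There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $n$,*
$$C_1n^{-3/2}e^{-\pi\sqrt{2n}}\le E_n\le C_2e^{-\pi\sqrt{2n}}. \tag{8}$$
*The upper bound is achieved by a model whose predictions are themselves periods of membranes in $\mathcal M$.*

*(b) Let $\chi>1$ and $M>1$. For every $n$ and every $n$-parameter reduced model, there are $f\in\mathcal M$ and $g\le\chi f(0)$ for which the prediction is not within a factor $M$ of $T_f(g)$.*

In the proofs, $\Sigma=\{c\in\mathbb R^{n+1}:\max_k|c_k|=1\}$, with coordinates $c_0,\dots,c_n$. If $c\mapsto f_c$ is continuous from $\Sigma$ to $\mathcal M$, the Borsuk–Ulam theorem gives a point $c$ with
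$$\Phi(f_c)=\Phi(f_{-c}). \tag{9}$$
The model then predicts the same periods for these two membranes.

### 4.1 Lower bound

We construct conformal maps whose values at $n+1$ points can be moved independently, and then realize them approximately by membranes.

*The points.* Put $\beta=1+n^{-1/2}$ and $b(\lambda)=\tanh(\lambda/4\beta)$. Then $|b|<1$ on the strip $|\operatorname{Im}\lambda|<\pi\beta$, and
$$\int_{-\infty}^\infty\ln|b(\lambda)|\,d\lambda=-\pi^2\beta.$$
Choose $\lambda_0,\dots,\lambda_n\in(-\infty,-3]$ to maximize
$$\prod_ke^{\lambda_k}\prod_{j<k}|b(\lambda_j-\lambda_k)|.$$
These are weighted Fekete points (Saff and Totik, 1997). The maximum is attained and is positive, so the points are distinct.

Let $B_k(\lambda)=\prod_{j\ne k}b(\lambda-\lambda_j)$. Varying $\lambda_k$ alone shows that it maximizes $e^\lambda|B_k(\lambda)|$ on $(-\infty,-3]$. Following Newman (1964), we average the logarithm over $[-3-\Lambda,-3]$ to obtain
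$$\ln\bigl(e^{\lambda_k}|B_k(\lambda_k)|\bigr)\ge-3-\frac\Lambda2-\frac{n\pi^2\beta}\Lambda.$$
Take $\Lambda=\pi\sqrt{2\beta n}$ and use $\sqrt{2\beta n}\le\sqrt{2n}+1$. This gives
$$e^{\lambda_k}|B_k(\lambda_k)|\ge e^{-3-\pi}e^{-\pi\sqrt{2n}}. \tag{10}$$

For $c\in[-1,1]^{n+1}$ define
$$D_c(\lambda)=\frac{b(\lambda)^3\,b(\lambda+\ln9)}{4(n+1)\sqrt n}\sum_{k=0}^nc_kB_k(\lambda).$$
This function is real on the real axis, and $|D_c|\le1/(4\sqrt n)$ for $|\operatorname{Im}\lambda|<\pi\beta$. Cauchy's estimate gives $|D_c'|\le1/4$ for $|\operatorname{Im}\lambda|\le\pi$.

Only the $k$th term contributes at $\lambda_k$. Since $\ln9<3$ and $\beta\le2$, the factor $|b(\lambda_k)^3b(\lambda_k+\ln9)|$ is bounded below by a positive absolute constant. By (10), for a suitable absolute $C_1>0$,
$$e^{\lambda_k}|D_c(\lambda_k)|\ge2\epsilon_n\quad\text{when }|c_k|=1,\qquad \epsilon_n=C_1n^{-3/2}e^{-\pi\sqrt{2n}}. \tag{11}$$

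*The maps.* Each of the coordinates
$$\lambda=\ln\frac\zeta{\zeta-8},\qquad \omega=\ln\frac{z-2}{z-6}$$
takes $\mathbb H$ onto the strip with imaginary part in $(-\pi,0)$. Define $z=F_c(\zeta)$ by
$$\omega=\tfrac12\lambda+D_c(\lambda). \tag{12}$$
For $c=0$ the inverse is $\zeta=z+4/(z-4)$, which removes the half-disk of radius $2$ centered at $4$.

The derivative of the right side of (12) has positive real part on the closed strip, so (12) is injective there. Moreover, $\operatorname{Im}\omega$ lies between $\frac34\operatorname{Im}\lambda$ and $\frac14\operatorname{Im}\lambda$, and $\omega-\lambda/2$ is bounded. It follows that $F_c$ maps $\mathbb H$ conformally onto the part of $\mathbb H$ outside the simple arc $F_c([0,8])$, which runs through $\mathbb H$ from $2$ to $6$.

Write $G^c=F_c^{-1}$. The triple zero of $D_c$ at $0$ gives $F_c(\zeta)-F_0(\zeta)=O(1/\zeta)$, so $G^c(z)-z\to0$ at infinity. The zero at $-\ln9$ gives $G^c(0)=-1$. In accordance with (6), put
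$$T^c(g)=\ln\frac g{G^c(g)+1},\qquad 0<g<2.$$

Let $g_k\in(0,2)$ be the point with $\omega=\lambda_k/2$, and suppose that $|c_k|=1$. On the real axis, (12) has slope between $1/4$ and $3/4$. The coordinate $\lambda$ of $G^c(g_k)$ therefore satisfies
$$\tfrac43|D_c(\lambda_k)|\le|\lambda-\lambda_k|\le4|D_c(\lambda_k)|\le1,$$
and $\lambda-\lambda_k$ has the sign of $-D_c(\lambda_k)$.

In this range $\zeta=-8e^\lambda/(1-e^\lambda)$ lies in $(-1,0)$, and $d\zeta/d\lambda\le-8e^\lambda$. Hence, by (11),
$$|T^c(g_k)-T^0(g_k)|\ge8e^{\lambda_k-1}\cdot\tfrac43|D_c(\lambda_k)|\ge2\epsilon_n. \tag{13}$$
The sign of $T^c(g_k)-T^0(g_k)$ is $c_k$ times a sign that depends only on $k$.

*The membranes.* Cut each arc short, keeping the slit $F_c([0,\zeta_1])$ with $\zeta_1<8$. By (L2) and Proposition 1, this slit defines a continuous membrane for which every $g<2$ is direct.

Let $\zeta_1\to8$, and apply the kernel theorem to the domains reflected across the real axis. The slit maps converge to $G^c$ locally uniformly on $(-\infty,2)$. By compactness, the convergence is uniform in $c$. In particular, the thresholds tend to $1$. Rescale the voltage to make them exactly $1$, and fix $\zeta_1$ so that the period at each $g_k$ is within $\epsilon_n/2$ of $T^c(g_k)$, for all $c$.

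By (L4), $\xi$ and $v=-G_s(0)$ are jointly continuous in $c$ and in the position along the slit. Since $v$ increases strictly along the slit and $f=\xi+v$, the membranes depend continuously on $c$ in the uniform norm.

Replace them by their Bernstein polynomials $f_c$ of one fixed degree. These are positive on $[0,1]$ and depend continuously on $c$ in $C^1$. The period at a direct strength is continuous under uniform changes in $f$, and the family is compact. A sufficiently large degree therefore changes the periods at the $g_k$ by less than $\epsilon_n/2$. For $v<0$, set $f_c(v)=f_c(0)\exp(vf_c'(0)/f_c(0))$.

We now have a continuous family in $\mathcal M$. Choose $c$ as in (9) and $k$ with $|c_k|=1$. By (13), the periods of $f_c$ and $f_{-c}$ at $g_k$ lie on opposite sides of $T^0(g_k)$, each at distance at least $\epsilon_n$. The common prediction misses one of them by at least $\epsilon_n$. This proves the lower bound in (8).

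The vertices of the cube realize all $2^{n+1}$ patterns of periods above or below the values $T^0(g_k)$, with margin $\epsilon_n$. The lower bound therefore also holds for discontinuous fitting rules, provided the family of predicted curves cannot realize all such patterns. This is the case for families of pseudo-dimension at most $n$ (Maiorov and Ratsaby, 1999).

### 4.2 Upper bound

*An integral representation.* Let $f\in\mathcal M$ and $y_*=R(f(0))$. By Proposition 1 and Lemma 1, the inverse of $R$ on $[0,f(0))$ is $X(y)=G^{-1}(y-1)$. It extends by reflection to $\mathbb C\setminus[y_*,\infty)$ and maps $\mathbb H$ into itself. It is real and increasing on $(-\infty,y_*)$, with $X(0)=0$.

The function $h=\ln(X(y)/y)$ gives the period in terms of the remaining inhibition $y$. On $\mathbb H$, its imaginary part is the bounded harmonic function $\arg X-\arg y$. The boundary values are $0$ on $(-\infty,y_*)$ and lie in $[0,\pi]$ on $(y_*,\infty)$.

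Regard $h$ as a function of $\delta=(y_*-y)/(y_*+y)$. The cut becomes $[-1,0]$, and the physical range $0\le y\le y_*$ becomes $[0,1]$. Poisson's formula gives
$$h(\delta)=h(\infty)+\int_0^1\frac{\eta(\sigma)}{\sigma+\delta}\,d\sigma,\qquad 0\le\eta\le1. \tag{14}$$
The period is not constant, so for $\delta>0$
$$0<-h'(\delta)=\int_0^1\frac{\eta(\sigma)}{(\sigma+\delta)^2}\,d\sigma\le\frac1\delta. \tag{15}$$

*The parameters.* We use a lemma of Ganelius (1976), in the form given by Jang and Haber (2001, Lemma 1) and Tanaka et al. (2018, Theorem 2.6). There is an absolute constant $C$ such that, for every large $m$, some $p_1,\dots,p_m\in(0,1)$ satisfy
$$\max_{0\le\sigma\le1}\sqrt\sigma\,|r(\sigma)|\le Ce^{-\pi\sqrt{m/2}},\qquad r(\sigma)=\prod_{j=1}^m\frac{\sigma-p_j}{\sigma+p_j}.$$
After doubling $C$, we may assume that the $p_j$ are distinct and that none is a power of $2$. Put $\epsilon=C^2e^{-\pi\sqrt{2m}}$, so that $\sigma r(\sigma)^2\le\epsilon$ on $[0,1]$. Take $m$ large enough that $\epsilon<1/4$.

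The *nodes* are the $p_j$ together with the powers of $2$ in $(\epsilon/4,1]$. Let $\Phi(f)$ consist of $f(0)$, $y_*$ and the values of $h$ at the nodes. These are $m+O(\sqrt m)$ numbers. They are continuous in $f$, because the threshold is crossed transversally and $R$ is strictly increasing on $[0,f(0)]$.

*Comparison at equal remaining inhibition.* Suppose that $\Phi(f_1)=\Phi(f_2)$, and put $d=h_2-h_1$. We claim that
$$|d(\delta)|\le8\epsilon\bigl(|h_1'(\delta)|+|h_2'(\delta)|\bigr),\qquad\epsilon\le\delta\le1. \tag{16}$$
This is clear at the nodes. For any other $\delta$, let $q,q'$ be the two powers of $2$ in $(\delta/4,\delta]$. Both are nodes. Put
$$Q(\sigma)=\frac{\sigma\,r(\sigma)}{(\sigma+q)(\sigma+q')}.$$
The function $Q(\sigma)/(\sigma+\delta)$ has simple poles, located at $-\delta$ and at negatives of nodes. It is $O(\sigma^{-2})$ at infinity, so its residues sum to zero. Expand it in partial fractions and use (14), together with $d=0$ at the nodes. The constant $d(\infty)$ cancels, leaving
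$$Q(-\delta)\,d(\delta)=\int_0^1\frac{Q(\sigma)}{\sigma+\delta}\,(\eta_2-\eta_1)\,d\sigma.$$

Since $r(-\delta)=1/r(\delta)$, we have
$$|Q(-\delta)|\ge\frac1{\delta|r(\delta)|}\ge\frac1{\sqrt{\epsilon\delta}},\qquad |Q(\sigma)|\le\frac{16\sqrt{\epsilon\sigma}}{(\sigma+\delta)^2}\quad(0\le\sigma\le1).$$
Thus $|Q(\sigma)/Q(-\delta)|\le8\epsilon/(\sigma+\delta)$. With (15), this proves (16).

*Comparison at equal strength.* Fix $0<g\le f_1(0)=f_2(0)$. Let $\delta_i$ correspond to $R_i(g)$, with the membranes numbered so that $\delta_1\le\delta_2$. Then
$$e:=T_2(g)-T_1(g)=\ln\frac{1-\delta_1}{1+\delta_1}-\ln\frac{1-\delta_2}{1+\delta_2}\ge0. \tag{17}$$
Write $\delta_1=\delta-\ell$ and $\delta_2=\delta+\ell$, so that $\delta_2\le2\delta$. By (15), $|h_i'|\ge|h_i'(\delta)|/4$ throughout $(\delta_1,\delta_2)$. Hence
$$d(\delta)=e+[h_2(\delta)-h_2(\delta_2)]+[h_1(\delta_1)-h_1(\delta)]\ge e+\frac\ell4\bigl(|h_1'(\delta)|+|h_2'(\delta)|\bigr).$$

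If $\delta\ge\epsilon$, then (15) and (16) give $\ell\le32\epsilon$ and $e\le16\epsilon/\delta$. If $\delta<\epsilon$, then $\ell<\epsilon$. For $\delta\ge1/4$ we conclude that $e\le64\epsilon$. For $\delta<1/4$ we have $\delta_2<1/2$, and (17) gives $e\le\frac83\cdot2\ell\le171\epsilon$. At $g=0$ the periods agree, since $1$ is a node.

For each value of $\Phi$, select one membrane with that value and let $P$ be its period. The error is at most $171\epsilon$. With $n$ parameters we may take $m=n-O(\sqrt n)$, so $\sqrt{2m}=\sqrt{2n}-O(1)$. This proves the upper bound in (8).

### 4.3 Strong inhibition

For part (b), we place narrow intervals of slow recovery below reset. Stronger inhibition reaches more of them.

Let $U(u)=u-1-\ln u$, and put $\Delta=U(\chi)/(n+1)$ and $w=\Delta/(4(n+1))$. For $0\le k\le n$, define $g_k\in(1,\chi]$ by $U(g_k)=(k+1)\Delta$, and set
$$J_k=\left[-(k+\tfrac12)\Delta-w,\ -(k+\tfrac12)\Delta\right].$$
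Choose smooth functions $0\le\psi_k\le1$, supported in $J_k$ and equal to $1$ on its middle third. For $N>1$ and $c\in\Sigma$, define
$$f_c=1-\sum_k(1-\mu_k)\psi_k,\qquad\mu_k=N^{-(2k+1+c_k)}.$$
This is a continuous family in $\mathcal M$, with $f_c(0)=1$ and $1\ge\mu_0\ge\dots\ge\mu_n$.

Start (1) with $g=g_k$. While $u>1$ the voltage falls, and
$$\frac{dU(u)}{d(-v)}=-\frac{u-1}{u-f_c}.$$
The right side lies in $[-1,0]$ and equals $-1$ outside the $J_j$. Thus $u$ reaches $1$ at a depth between $(k+1)\Delta$ and $(k+\frac54)\Delta$. There $f_c=1$, so the voltage turns. It has crossed $J_k$ and has not reached $J_{k+1}$.

Along this orbit $f_c\ge\mu_k$, so $v(t)\ge\mu_kt-\chi$. On its way back the orbit crosses the middle third of $J_k$ at speed at most $\mu_k$. Therefore
$$\frac w{3\mu_k}\le T_{f_c}(g_k)\le\frac{1+\chi}{\mu_k}.$$
Take $c$ from (9) and $k$ with $|c_k|=1$. The two periods at $g_k$ have ratio at least $wN^2/(3(1+\chi))$, which exceeds $M^2$ for large $N$. No prediction is within a factor $M$ of both. This completes the proof of Theorem 1. ∎

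## 5. Relationship between period and membrane

A few numbers nearly determine the period curve on $[0,f(0)]$. We now show that the exact curve nevertheless determines the whole membrane on $[0,L]$.

**Theorem 2.** *Fix $\tau$, and let $f_1,f_2$ be membranes with thresholds $L_1,L_2$.*

*(a) Suppose that $f_1$ satisfies (7), that $g_0$ is direct for both membranes, and that $T_1(g)=T_2(g)$ for infinitely many $g\in[0,g_0]$. Then $L_1=L_2$ and $f_1=f_2$ on $[0,L_1]$.*

*(b) Suppose that each $f_i$ is positive and locally Lipschitz on $(-\infty,L_i]$, and that $T_1=T_2$ on $[0,g_1]$, where $g_1>f_1(0)$. Then both cells reach the same lowest voltage $v_1$ at strength $g_1$, and $f_1=f_2$ on $[v_1,L_1]$.*

*(c) Part (a) is false if equality is allowed in (7). There are two different membranes on the same interval $[0,L]$, smooth on $(0,L)$ and with $\tau\kappa(L)^2=8f(L)$, that have the same $f(0)$ and the same period for all $0\le g<f(0)$.*

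The scalings used by Chow et al. (1998) turn $I-v$ into another affine function. By (a), their formula is exact at infinitely many such strengths only if the membrane being fitted is affine in the coordinate of (1).

### 5.1 Above reset

The solution of (4) is analytic in its initial value. By (6), each $R_i$ is therefore analytic on a complex neighborhood of $[0,g_0]$, and so $R_1=R_2$ there.

Let $G^{(1)},G^{(2)}$ be the two Loewner maps. The functions $y\mapsto(G^{(i)})^{-1}(y-L_i)$ agree on an open subset of $\mathbb H$, and hence on all of $\mathbb H$. Their images coincide, so the two final hulls coincide. By Lemma 1, this common hull is a slit $\gamma$.

Each earlier hull of $f_2$ is a relatively closed subset of $\gamma\cap\mathbb H$ whose complement in $\mathbb H$ is simply connected. It must be an initial subarc. Otherwise its part beyond some omitted point of $\gamma$ would be a nonempty compact set, separated from the rest of the hull and from the real axis.

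An initial subarc is determined by its capacity $2s$. The two families of hulls therefore agree for every $s$, and so do their driving functions. Proposition 1 gives (a).

### 5.2 Below reset

By (a), the membranes agree above reset. Since $R$ is injective on $[0,f(0)]$, Eq. (3) shows that they have the same map $\varphi$ on $(f(0),g_1]$.

For each membrane, apply (5) on the interval from its lowest voltage $v_1$ to $0$, with $s$ measured from $v_1$. The driving function is Lipschitz, so by (L3) it generates a rectifiable slit $\gamma$. Let $F$ be the inverse of the final Loewner map.

Fix $v'\in[v_1,0)$. By (L2), the point $\gamma(s(v'))$ has two real preimages at each later time. They solve (4), one on each side of $\xi$, and they emanate from $\xi(s(v'))$. In the variables $(v,u)$, they are orbits of (1) that tend to the regular point $(v',f(v'))$. By uniqueness for (1), they are the falling and rising halves of the orbit that turns there.

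At $v=0$ these halves end at some $g$ and at $\varphi(g)$. Thus $F$ identifies exactly the pairs $g,\varphi(g)$ with $f(0)<g\le g_1$. In other words, $\varphi$ is the conformal welding of the slit.

It follows that $F_2\circ F_1^{-1}$ extends to a homeomorphism of $\mathbb H$ that is analytic off a rectifiable arc. By Painlevé's theorem it is analytic throughout $\mathbb H$. It is $z+o(1)$ at infinity, so it is the identity. The two slits, and hence the two driving functions, are equal.

Finally, $v(s)$ is the unique solution of $dv/ds=2/(\xi+v)$ with $v(s_1)=0$, and $f=\xi+v$. This proves (b).

### 5.3 Two membranes with the same period

The example comes from tracing a circle tangent to the real axis in each of its two directions. Tangent circular slits were studied by Prokhorov and Vasil'ev (2009). Collisions at the critical constant $4$ appear in Kager et al. (2004) and Lind (2005). We verify directly what we need.

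For $0\le\theta\le1$, put
$$s=\tfrac23\theta^3-\tfrac12\theta^4,\qquad\xi_\pm=1\pm(2\theta-3\theta^2).$$
With driving function $\xi_+$, Eq. (4) reads $dz/d\theta=4\theta^2(1-\theta)/(z-\xi_+)$. Let $A=1-\theta^2$ and $B=1+2\theta-\theta^2$, so that $A\le\xi_+\le B$. The function
$$\Psi=\ln\frac{z-A}{z-B}+\frac{2(1-\theta)}{z-A}$$
satisfies
$$\partial_z\Psi=-\frac{2(z-\xi_+)}{(z-A)^2(z-B)},\qquad\partial_\theta\Psi=\frac{8\theta^2(1-\theta)}{(z-A)^2(z-B)}.$$
It is therefore conserved, and it equals $2/(x-1)$ on the solution starting at a real point $x\ne1$.

Outside $[A,B]$ the two terms of $\Psi$ have the same sign, so the logarithm stays bounded. The solution cannot reach $[A,B]$, and it exists through $\theta=1$. There $A=0$ and $B=2$, which gives
$$G(x)=1+\coth\frac1{x-1}.$$
This map commutes with reflection about $1$. That reflection exchanges $\xi_+$ and $\xi_-$, so both driving functions give the same $G$.

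Proposition 1 now gives two different membranes $f_\pm$, with $f_\pm(0)=1$ and $L=\coth1-1$. Both have the period relation
$$ge^{-T(g)}=\coth1-\coth\frac1{1-g},\qquad0<g<1,$$
and their periods also agree at $g=0$ by continuity. They are smooth on $(0,L)$, because $ds/d\theta>0$ for $0<\theta<1$.

As $\theta\to1$, we have $s_1-s\sim(1-\theta)^2$ and $|d\xi_\pm/ds|\sim2/\sqrt{s_1-s}$. The one-sided Hölder constant of $\xi_\pm$ at $s_1$ is thus exactly $4$. By (5), this means $\kappa(L)^2=8f(L)$. This proves (c). ∎

## 6. Discussion and conclusions

Theorem 1(a) offers an explanation for the success of fits with few parameters. For one-variable neurons and $g\le f(0)$, the period curve extends to a conformal map of a half-plane, and this leaves it little freedom however irregular the membrane is. A good fit in this range is accordingly weak evidence about the shape of the membrane, even though an exact fit would determine it. The same theorem limits what extra parameters can achieve. Asymptotically, doubling the number of guaranteed digits takes four times as many parameters.

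For the leaky neuron the range $g\le f(0)$ is $g\le I$. It contains the tonic regime of Chow et al. (1998) and parts of their fast and phasic regimes. Their simulations also use stronger inhibition. Theorem 1(b) shows that success there needs an assumption about recovery below reset, such as the passive decay they adopt. A positive phase response curve is not enough.

Our bounds concern the worst case over all $C^1$ membranes, and narrower physiological classes may be easier to fit. The lower bounds apply equally to models that must also predict the dependence on drive and decay time. The upper bound is proved only with those two quantities fixed. We have not treated neurons with several intrinsic variables or the stability of synchrony. The factor $n^{3/2}$ between the two sides of (8) remains open.

## Appendix: The Loewner equation

Facts (L1) and (L2) are standard; see Lawler (2005, Ch. 4), Marshall and Rohde (2005) and Lind (2005).

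**(L1)** For continuous $\xi$, let $K_s$ be the set of $z\in\mathbb H$ for which (4) has no solution on $[0,s]$. Then $\mathbb H\setminus K_s$ is a simply connected domain, and $G_s$ is its unique conformal map onto $\mathbb H$ with $G_s(z)-z\to0$ at infinity. Moreover $G_s(z)=z+2s/z+O(z^{-2})$, and the coefficient $2s$ is called the capacity of $K_s$. The hull shrinks to $\xi(0)$ as $s\downarrow0$.

**(L2)** Every slit $\gamma$, parametrized by capacity, has $K_s=\gamma(0,s]$ for a unique continuous $\xi$. Solutions starting at real points other than $\gamma(0)$ exist on all of $[0,s_1]$. The map $G_s^{-1}$ extends continuously to the real axis, and $\xi(s)$ is the only preimage of the tip $\gamma(s)$. For $r<s$, the point $\gamma(r)$ has exactly two preimages, one on each side of $\xi(s)$. As functions of $s$ they obey the differential equation in (4), and they tend to $\xi(r)$ as $s\downarrow r$.

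**(L3)** If $|\xi(s)-\xi(s')|\le C\sqrt{|s-s'|}$ with $C<4$, then $\xi$ generates a slit (Lind, 2005, Theorem 2, sharpening Marshall and Rohde, 2005). A Lipschitz $\xi$ generates a slit with a $C^1$ parametrization (Wong, 2014).

**(L4)** Let $\gamma_c(t)$, $0\le t\le1$, be slits that are jointly continuous in $t$ and in a parameter $c$ from a compact set. Then the Loewner map of $\gamma_c[0,t]$, its capacity and the image of its tip are continuous in $(c,t)$.

To see this, reflect the domains across the real axis. Carathéodory's kernel theorem says that normalized conformal maps converge locally uniformly when their domains converge in the kernel sense (Pommerenke, 1992, Theorem 1.8). This gives the continuity of the maps and capacities. The boundaries are uniformly locally connected, by compactness and the injectivity of each arc. The inverse maps therefore converge uniformly on the closed half-plane in the spherical metric (Pommerenke, 1992, Corollary 2.4). Any limit of the tip images is then a preimage of the limiting tip, and by (L2) there is only one.
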